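# A Linear Lower Bound on the Order of Saddle-Point Checks for Symmetric FastICA (tanh) With Sparse Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Symmetric FastICA is often completed by a check of saddle points, in which a pair of estimated components is rotated and the rotation is kept if it improves the contrast. This paper asks how many components such a check must rotate at once to expose every false solution. For the nonlinearity "tanh," a fixed fraction of all components can be necessary. Let $q$ be a large prime and $d=(q^2-1)/2$, and let the $d$ sources be i.i.d. Bernoulli–Gaussian with activity probability at most a small constant times $d^{-1/2}$. We exhibit an attracting fixed point at which every output is an equal mixture of $q$ sources. No orthogonal transformation of $c_0d$ or fewer outputs improves its contrast, where $c_0>0$ is an absolute constant. The order of this bound is optimal. For long data records, FastICA started near this point stays near it or an equivalent point, however its iterations are interleaved with such checks. The original pairwise check already fails for seven sufficiently sparse sources.**

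***Index Terms*—Blind source separation, FastICA, finite geometry, independent component analysis (ICA), weighing matrices.**

## I. Introduction

Independent component analysis (ICA) recovers independent signals from their unknown linear mixtures. A standard tool for this task is FastICA [1], whose symmetric version updates all components together and keeps them uncorrelated. The iteration can stop at a false solution.

Tichavský, Koldovský, and Oja [2] observed that the false solutions in their simulations contained pairs of sources rotated by $45^\circ$. They proposed to rotate each pair of outputs back and to keep the result whenever the contrast improves. With up to five uniform sources, this check removed almost all failures, and it became a part of the algorithm EFICA [3].

There is a natural way to strengthen the check. One can try all angles, as Jacobi-type algorithms do [4], and then rotate triples, quadruples, and so on. We call the number of jointly rotated outputs the *order* of the check. Yuan [5] studies a similar hierarchy for general optimization under orthogonality constraints. The question is which order suffices to expose every false solution.

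Earlier work concerns local optima. Wei [6] found false attractors of FastICA for bimodal sources. For Bernoulli–Gaussian sources, one-unit contrasts of the log cosh and $\ell_1$ types have no false local optima under the conditions of [7] and [8]. For the kurtosis contrast with identically distributed sources, Boumal [9] and Jin [10] proved that there are no false local maxima on the orthogonal group. Jin also mentions points that are stable under plane rotations but unstable in another direction. We know of no earlier lower bound on the order of the check that grows with the number $d$ of sources.

The purpose of this paper is to prove such a bound, of the largest possible order $d$, for the nonlinearity "tanh," sparse Bernoulli–Gaussian sources, and an infinite sequence of dimensions. The true solution is the global optimum of the contrast in this model, so the failure lies with the check.

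Section II describes the model and the checks. Section III constructs the false solution, and Section IV gives the lower bound. Section V discusses its scope, Section VI treats a small example, and Section VII concludes the paper. The proofs are in the Appendixes.

## II. Data Model and the Method

The data are $N$ independent realizations of $\mathbf{As}$, where $\mathbf A$ is a nonsingular $d\times d$ matrix. The sources are

$$s_j=\sqrt{v_j}\,\xi_j,\qquad \mathrm P(v_j=1/\theta)=\theta,\qquad \mathrm P(v_j=0)=1-\theta, \tag{1}$$

where $0<\theta<1$, the $\xi_j$ are standard normal, and all variables are independent. Each source has zero mean and unit variance. Throughout, $G(x)=\log\cosh x$ and $g=G'=\tanh$. The symbol $\|\cdot\|$ denotes the Euclidean or the Frobenius norm.

### A. Symmetric FastICA

The algorithm works on centered and whitened data. By equivariance [2], we may take $\mathbf A=\mathbf I$. In the limit $N\to\infty$, one iteration maps an orthogonal matrix $\mathbf W$ with rows $\mathbf w_a$ to

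$$\Phi(\mathbf W)=(\mathbf T\mathbf T^T)^{-1/2}\mathbf T,$$

where $\mathbf T$ has the rows $\mathbf t(\mathbf w_a)$ and

$$\mathbf t(\mathbf w)=\mathrm E[g'(\mathbf w^T\mathbf s)]\,\mathbf w-\mathrm E[\mathbf s\,g(\mathbf w^T\mathbf s)]. \tag{2}$$

We have reversed the usual overall sign, which has no effect on separation. For finite $N$, expectations are replaced by sample means.

### B. Checks of Order $r$

Put $F(\mathbf w)=\mathrm E\,G(\mathbf w^T\mathbf s)$ and $G_0=\mathrm E\,G(\xi_1)\approx0.3746$. The criterion of [2], summed over all outputs, is

$$c(\mathbf W)=\sum_{a=1}^d\,[G_0-F(\mathbf w_a)]^2. \tag{3}$$

An orthogonal matrix $\mathbf Q$ *acts on $r$ outputs* if it agrees with the identity outside an $r\times r$ principal submatrix. A *check of order $r$* is any rule that may replace $\mathbf W$ by $\mathbf{QW}$ for such a $\mathbf Q$, provided that the criterion does not decrease. The outputs and the matrix $\mathbf Q$ may be selected with unlimited computation. The check in [2] has order 2.

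### C. Validity of the Criterion

Define

$$\varphi(v)=\mathrm E\,G(\sqrt v\,\xi_1),\qquad \chi(v)=\mathrm E\,g'(\sqrt v\,\xi_1),\qquad \sigma_{\mathbf w}^2=\sum_jw_j^2v_j .$$

Then $F(\mathbf w)=\mathrm E\,\varphi(\sigma^2_{\mathbf w})$. Gaussian integration by parts gives $\varphi'=\chi/2$, which is strictly decreasing. Hence $\varphi$ is strictly concave, and every unit vector satisfies

$$F(\mathbf e_1)\le F(\mathbf w)\le G_0. \tag{4}$$

Equality on the left holds only for $\mathbf w=\pm\mathbf e_j$. Thus the global maxima of $c$ are exactly the signed permutation matrices, and a check of order $d$ can repair every false solution.

## III. The False Solution

Let $q$ be an odd prime. Choose one vector from each pair $\pm x$ of nonzero vectors in $\mathbb F_q^2$. These $d=(q^2-1)/2$ vectors index the rows and columns of the matrix

$$H_{aj}=\begin{cases}\ \ q^{-1/2},&\det(a,j)=1\\ -q^{-1/2},&\det(a,j)=-1\\ \ \ 0,&\text{otherwise.}\end{cases} \tag{5}$$

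Each row has $q$ nonzero entries. Two distinct rows with proportional indices have disjoint supports. Any other two rows share exactly two columns, and the two products of entries have opposite signs. The same holds for columns. Hence $\mathbf H$ is orthogonal. Up to scale, it is a classical weighing matrix; see [11].

At $\mathbf W=\mathbf H$, each output mixes $q$ sources with equal power. Its signal-to-interference ratio (SIR) is therefore $1/(q-1)$.

Let $[\mathbf H]$ be the finite set of matrices $\mathbf P_1\mathbf H\mathbf P_2$, where $\mathbf P_1,\mathbf P_2$ are signed permutation matrices. These multiplications preserve $c$ and commute with $\Phi$.

Propositions 1–3 hold with suitable absolute constants $c_0>0$ and $q_0$ under the assumption

$$q\ge q_0\ \text{is prime},\qquad d=(q^2-1)/2,\qquad 0<\theta\le c_0/q. \tag{6}$$

*Proposition 1:* Assume (1) and (6). Then $\Phi(\mathbf H)=\mathbf H$. The derivative $\mathcal M$ of $\Phi$ at $\mathbf H$ is self-adjoint, with eigenvalues in $[0,1-c_0]$. The Hessian of $c$ on the orthogonal group at $\mathbf H$ is a negative multiple of $\mathcal I-\mathcal M$.

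*Proof:* See Appendix A.

The false solution is therefore attracting, and small perturbations do not dislodge it.

## IV. Lower Bound on the Order of the Check

The main result concerns rotations of arbitrary size.

*Proposition 2:* Assume (1) and (6). For every orthogonal $\mathbf Q$ that acts on at most $c_0d$ outputs,

$$c(\mathbf{QH})\le c(\mathbf H)-c_0\sqrt{q\theta}\,\min_{\mathbf H'\in[\mathbf H]}\|\mathbf{QH}-\mathbf H'\|^2. \tag{7}$$

Consequently, the least order of a check that can improve every attracting false solution lies between $c_0d$ and $d$.

*Proof:* See Appendix C.

The minimum in (7) is needed, because a transformation of $q$ outputs can reverse the sign of one column of $\mathbf H$.

The obstruction persists for finite data, whatever stopping rule is used.

*Proposition 3:* Fix $q$ and $\theta$ satisfying (6), and let $\zeta>0$. There is a neighborhood of $\mathbf H$ for which the following holds in model (1), almost surely for all sufficiently large $N$. Every sequence of sample FastICA iterations and sample checks of order at most $c_0d$ that starts in this neighborhood stays within distance $\zeta$ of $[\mathbf H]$.

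*Proof:* See Appendix D.

## V. Discussion

### A. Why the Outputs Must Be Treated Together

Each source appears in only $q\approx\sqrt{2d}$ outputs, and a rotation of those outputs recovers it exactly. Thus a check of order far below $d$ can make one output perfect. Proposition 2 says that the damage to the other outputs is always greater.

The proof separates the few sources that are well represented in the selected outputs from the rest. On the rest, any combination of the selected rows that is about as sparse as a row of $\mathbf H$ must be close to one. This step is geometric, and it uses the primality of $q$.

### B. One-Unit Refinement

Smart FastICA [2] refines each output by the one-unit algorithm. It accepts the result only if the old and new separating vectors have a scalar product above $0.75$ in magnitude. A row of $\mathbf H$ has scalar product at most $q^{-1/2}$ with every true separating vector. A refinement that found a source would therefore be rejected.

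### C. Scope

Assumption (6) allows a number of simultaneously active sources of order $\sqrt d$. This is the sparsity regime of the exact recovery results in [12].

The constants $c_0$ and $q_0$ are not computed. The basin of attraction is open, so a random start enters it with positive probability, but we do not estimate that probability. The results do not cover other nonlinearities, restarts, or checks that judge a rotation by a different contrast.

## VI. Example With Seven Sources

The simulations of the check in Table I of [2] use at most five sources. For sparse sources, the pairwise check fails in a dimension only slightly larger.

*Proposition 4:* Let $d=7$ and $0<\theta\le0.003$ in (1). Let $\mathbf H_7$ be the circulant matrix with first row $\tfrac12(-1,1,1,0,1,0,0)$. Then $\mathbf H_7$ is an attracting fixed point of $\Phi$. Every orthogonal transformation of two outputs, other than a signed permutation, strictly decreases $c$.

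*Proof:* See Appendix E.

Each output at this fixed point has SIR $1/3$, or about $-4.8$ dB.

## VII. Conclusion

For symmetric FastICA with "tanh" and sufficiently sparse Bernoulli–Gaussian sources, we have shown that 1) the pairwise check can miss an attracting false solution with seven sources, 2) in the dimensions (6), a check must have order proportional to $d$ to expose all such solutions, and 3) the latter obstruction persists for long data records. In the worst case, a complete check of this type must rotate a block whose size is comparable to that of the original problem.

## Appendix A: Proof of Proposition 1

In parts A and B, $\mathbf H$ may be any orthogonal matrix with $k$ nonzero entries $\pm k^{-1/2}$ in each row and column, in which two distinct rows share zero or two columns. Here and below, put

$$\eta=k\theta,\qquad f=\sqrt{2\eta/\pi},$$

and assume $\eta<1$. Let $F_0$ be the common value of $F$ on the rows $\mathbf h_a$. For the matrix (5), $k=q$.

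### A. Linearization

Gaussian integration by parts, conditional on the $v_j$, turns (2) into

$$t_j(\mathbf w)=w_j\,\mathrm E[(1-v_j)\chi(\sigma^2_{\mathbf w})]. \tag{8}$$

The formula $\chi(v)=(2\pi v)^{-1/2}\int\operatorname{sech}^2(x)e^{-x^2/2v}dx$ gives

$$\chi(v)\le\sqrt{2/(\pi v)},\qquad 0\le-\chi'(v)\le(2\pi)^{-1/2}v^{-3/2}.$$

Let $\mathbf h$ be a row of $\mathbf H$. By symmetry, take its nonzero entries to be positive and in positions $1,\dots,k$. Then $\mathbf t(\mathbf h)=\tau\mathbf h$. With $\sigma_-^2=(v_2+\dots+v_k)/k$, the event $\sigma_-=0$ shows that

$$\tau=(1-\theta)\,\mathrm E[\chi(\sigma_-^2)-\chi(\sigma_-^2+1/\eta)]\ge(1-\theta)(1-\eta)(1-f)>0.$$

Hence $\Phi(\mathbf H)=\mathbf H$.

For $j>k$, both factors in (8) vanish at $\mathbf h$, and the other components of $\mathbf t$ depend on $w_j$ only through $w_j^2$. The Jacobian of $\mathbf t$ at $\mathbf h$ therefore vanishes outside its leading $k\times k$ block. By permutation symmetry, this block acts on vectors with zero sum as a scalar, which we write as $\lambda\tau$. Differentiating along $\mathbf e_1-\mathbf e_2$ and symmetrizing in $v_1,v_2$ gives

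$$\lambda\tau=\tau-k^{-1}\mathrm E[(v_1-v_2)^2\chi'(\sigma_{\mathbf h}^2)].$$

The event $v_1\ne v_2$ has probability $2\theta(1-\theta)$ and implies $\sigma^2_{\mathbf h}\ge1/\eta$. Thus $0\le(\lambda-1)\tau\le(1-\theta)f$, and

$$1\le\lambda\le1+\frac{f}{(1-\eta)(1-f)}. \tag{9}$$

Let $\Pi$ set to zero all matrix entries outside the support of $\mathbf H$. Let $\mathcal P\mathbf Y=(\mathbf Y-\mathbf H\mathbf Y^T\mathbf H)/2$ be the orthogonal projection onto the tangent space of the orthogonal group at $\mathbf H$. The derivative of symmetric orthogonalization at $\tau\mathbf H$ is $\mathcal P/\tau$ [2, Lemma 2]. Consequently, on the tangent space,

$$\mathcal M=\lambda\,\mathcal P\,\Pi,$$

which is self-adjoint and positive semidefinite.

By (2), each row of $\mathbf H$ is a critical point of $F$ on the sphere. The second derivative of $c$ in a tangent direction $\mathbf X$ is then

$$-2(G_0-F_0)\,\tau\,\big(\|\mathbf X\|^2-\lambda\|\Pi\mathbf X\|^2\big).$$

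Strict concavity of $\varphi$ gives $F_0<G_0$, which proves the claim about the Hessian.

### B. Reduction to a Graph

Let $\Gamma$ be the graph whose vertices are the nonzero positions of $\mathbf H$. Join $(a,j)$ to $(b,l)$ when $a\ne b$, $j\ne l$, and $H_{al}H_{bj}\ne0$. This graph is $(k-1)$-regular. Denote its adjacency matrix by $\boldsymbol\Gamma$ and its second largest eigenvalue by $\lambda_\Gamma$.

For a tangent matrix $\mathbf X$, write $\mathbf Y=\Pi\mathbf X$ as $Y_{aj}=H_{aj}y_{aj}$, where $\mathbf y$ is indexed by the vertices. Its entries sum to zero, because $\langle\mathbf X,\mathbf H\rangle=0$. On an edge, orthogonality forces $H_{aj}H_{al}H_{bl}H_{bj}=-k^{-2}$. Therefore

$$\begin{aligned}k^2\langle\mathbf Y,\mathbf H\mathbf Y^T\mathbf H\rangle&=\sum_a\Big(\sum_jy_{aj}\Big)^2+\sum_j\Big(\sum_ay_{aj}\Big)^2-\|\mathbf y\|^2-\mathbf y^T\boldsymbol\Gamma\mathbf y\\&\ge-(1+\lambda_\Gamma)\|\mathbf y\|^2.\end{aligned}$$

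Since $\|\mathbf y\|^2=k\|\mathbf Y\|^2$, we obtain $\|\mathcal P\mathbf Y\|^2\le\frac{k+1+\lambda_\Gamma}{2k}\|\mathbf Y\|^2$. Together with $\|\mathbf Y\|^2=\langle\mathbf X,\mathcal P\mathbf Y\rangle$, this yields

$$\lambda_{\max}(\mathcal M)\le\lambda\,\frac{k+1+\lambda_\Gamma}{2k}. \tag{10}$$

### C. The Spectral Gap

For (5), a vertex is a matrix $[x\ y]$ of determinant 1, taken up to sign. The vertex set is thus $\mathrm{PSL}_2(\mathbb F_q)$. Choose the sign of a neighbor $[x'\ y']$ so that $\det(x,y')=1$. Then $\det(x',y)=-1$, and

$$[x'\ y']=[x\ y]\,\mathbf M_t,\qquad \mathbf M_t=\begin{pmatrix}-1&t\\-2/t&1\end{pmatrix},\quad t\in\mathbb F_q^*.$$

So $\Gamma$ is the Cayley graph generated by the involutions $\mathbf M_t$.

We use a theorem of Bourgain and Gamburd [13, Theorem 1]. If a fixed finite subset of $\mathrm{SL}_2(\mathbb Z)$ generates a non-elementary subgroup, then the corresponding Cayley graphs of $\mathrm{SL}_2(\mathbb F_q)$ have a spectral gap bounded away from zero for all large primes $q$. The gap passes to the quotient $\mathrm{PSL}_2(\mathbb F_q)$.

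The matrices $\mathbf M_{\pm1},\mathbf M_{\pm2}$ are integral, and

$$\mathbf M_1\mathbf M_{-1}=\begin{pmatrix}3&2\\4&3\end{pmatrix},\qquad \mathbf M_2\mathbf M_{-2}=\begin{pmatrix}3&4\\2&3\end{pmatrix}.$$

These products are hyperbolic, with the disjoint sets of fixed points $\{\pm1/\sqrt2\}$ and $\{\pm\sqrt2\}$. The generated group is therefore non-elementary. The Cayley graph of the four generators has second eigenvalue at most $4(1-c_1)$, with an absolute constant $c_1>0$.

Conjugation by $\operatorname{diag}(t,1)$ shows that $\mathbf M_{\pm t},\mathbf M_{\pm2t}$ generate an isomorphic graph. The adjacency matrices of these $q-1$ graphs sum to $4\boldsymbol\Gamma$. Hence $\lambda_\Gamma\le(1-c_1)(q-1)$, and the right side of (10) is at most $\lambda(1-c_1/3)$. By (9), this is at most $1-c_0$ when $c_0$ is small enough. ∎

## Appendix B: Lemmas

Fix $K=2000$, and define

$$p(\mathbf z)=\sum_j\min\big(|z_j|/\sqrt q,\ Kz_j^2\big).$$

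*Lemma 1:* Let $\mathbf h$ have $k$ nonzero entries $\pm k^{-1/2}$. Let $\mathbf u$ be a unit vector, and let $\mathbf u^\circ$ be its part outside the support of $\mathbf h$. Then $F_0\le f$ and

$$F(\mathbf u)\ge F_0-\tfrac f2\|\mathbf u-\mathbf h\|^2+(1-\eta)F(\mathbf u^\circ). \tag{11}$$

If $k=q$ and $\beta=6K\sqrt\eta\le1/2$, then also

$$F(\mathbf z)\ge(1-2\beta)f\,p(\mathbf z)\qquad\text{for }\|\mathbf z\|\le1. \tag{12}$$

*Proof:* If $\mathbf x$ and $\mathbf z$ have disjoint supports and $\mathbf x$ has $m$ nonzero entries, then

$$F(\mathbf x+\mathbf z)\ge F(\mathbf x)+(1-m\theta)F(\mathbf z). \tag{13}$$

To see this, condition on the sources in the support of $\mathbf x$. By convexity, adding $\mathbf z^T\mathbf s$ cannot decrease the conditional mean of $G$. When all those sources vanish, the increase is $F(\mathbf z)$.

By symmetry, $\nabla F(\mathbf h)=\mu\mathbf h$ with $\mu=\mathrm E[\mathbf h^T\mathbf s\,g(\mathbf h^T\mathbf s)]$. Both $\mu$ and $F_0$ are at most $\sum_j|h_j|\,\mathrm E|s_j|=f$. Convexity of $F$ gives

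$$F(\mathbf u-\mathbf u^\circ)\ge F_0+\mu(\mathbf h^T\mathbf u-1)=F_0-\tfrac\mu2\|\mathbf u-\mathbf h\|^2.$$

With (13), this proves (11).

For (12), call an entry large if $|z_j|\ge1/(6K\sqrt q)$. There are at most $\beta^2/\theta$ large entries. Since $G(x)\ge|x|-\log2$, each of them satisfies

$$F(z_j\mathbf e_j)\ge f|z_j|/\sqrt q-\theta\log2\ge(1-\beta)f|z_j|/\sqrt q.$$

Let $\mathbf z'$ consist of the other entries, and put $v=\|\mathbf z'\|^2$ and $y=\mathbf z'^T\mathbf s$. Then $\mathrm Ey^4\le3(v^2+v/\beta^2)\le4v/\beta^2$, so $\mathrm E|y|^3\le2v/\beta$. The bound $\tanh x\ge x/(1+x)$ for $x\ge0$ implies $G(y)\ge y^2/(2+2|y|)$. For $v>0$, the Cauchy–Schwarz inequality now gives

$$F(\mathbf z')\ge\frac{v^2}{2(v+\mathrm E|y|^3)}\ge\frac{\beta v}6\ge Kfv.$$

Repeated use of (13) yields $F(\mathbf z)\ge(1-\beta^2)(1-\beta)f\,p(\mathbf z)$, and (12) follows. ∎

The next lemma is a weak form of the stability theorem of Szőnyi and Weiner [14]. We include a short proof. It combines the Rédei polynomial, as used in [15], with the inflection curve of a plane vector field [16].

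*Lemma 2:* Let $q$ be prime, and let $B\subset\mathbb F_q^2$ have $n$ points. Suppose that fewer than $(m+1)(m+2)/2$ lines miss $B$, for an integer $m\ge0$, and that $e=n+m-q$ satisfies $4e<n$. Then at least $n-e$ points of $B$ are collinear.

*Proof:* The polynomial $\prod_{(a,b)\in B}(ax+y-b)$ vanishes at $(x,y)\in\mathbb F_q^2$ whenever the line with slope $x$ and intercept $y$ meets $B$. By counting coefficients, some nonzero polynomial of degree at most $m$ vanishes at all remaining points. The product of the two vanishes on $\mathbb F_q^2$ and has degree at most $q+e$. It therefore equals

$$(x^q-x)V_2-(y^q-y)V_1,$$

where $V=(V_1,V_2)\ne0$ has degree at most $e$. In particular $e\ge0$. Also, $4e<n\le q+e$ gives $e<q$.

Work over the algebraic closure, and call a line invariant if $V$ is parallel to it at each of its points. On the line $ax+y=b$ we have $y^q-y=-a(x^q-x)$. For $(a,b)\in B$, it follows that $aV_1+V_2=0$ on this line, so the line is invariant. Divide $V$ by the greatest common divisor of its components. At least $n-e$ of these lines remain invariant, and $V$ now has finitely many zeros.

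The polynomial $\det(V,(V\cdot\nabla)V)$ has degree at most $3e$ and vanishes on every invariant line. Since $n-e>3e$, it is zero.

Take a point where $V\neq0$, and choose affine coordinates in which it is the origin and $V(0)=(1,0)$. The vanishing determinant shows that $V_1^2\,\partial_xV_2$ is a multiple of $V_2$. Suppose that $V_2(x,0)$ is nonzero, with a zero of order $i$ at $x=0$. Since $1\le i\le e<q$, its derivative has order exactly $i-1$, a contradiction. The $x$-axis is thus invariant.

There are consequently infinitely many invariant lines. Two of them can meet only at a zero of $V$ or at infinity. Intersecting them with a fixed one shows that infinitely many pass through a single projective point $z$. The polynomial condition that $V$ be parallel to the pencil through $z$ holds on all these lines, so it holds identically. Every invariant line therefore passes through $z$. Finally, concurrent lines $ax+y=b$ correspond to collinear points $(a,b)$. ∎

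## Appendix C: Proof of Proposition 2

### A. Heavy and Light Columns

Let $\delta\in(0,1)$ be a constant to be fixed below. Suppose that $\mathbf Q$ acts on a set $S_0$ of at most $\delta^2d/8<\delta^2q^2/16$ rows. Let $J$ be the set of columns of $\mathbf H$ with more than $\delta q/2$ nonzero entries in $S_0$, and let $L$ be its complement.

We have $|J|<\delta q/4$. Otherwise, take $t=\lceil\delta q/4\rceil$ columns of $J$. Any two share at most two rows, so

$$|S_0|\ge t\delta q/2-t(t-1)\ge\delta^2q^2/16,$$

a contradiction.

Enlarge $S_0$ to a set $S$ by adding every row whose support meets $J$. A column in $L$ then has at most $\delta q/2+2|J|\le\delta q$ nonzero entries in $S$. Subscripts $J$ and $L$ will denote restriction to these columns, with zeros filled in where needed. Every row satisfies $\|\mathbf h_{aJ}\|\le\sqrt\delta/2$.

Let $\mathcal V$ be the span of the rows in $S$. It contains $\mathbf e_j$ for all $j\in J$, so $\mathbf u\in\mathcal V$ implies $\mathbf u_L\in\mathcal V$.

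The projector onto $\mathcal V$ has diagonal entries at most $\delta$ on $L$. Each off-diagonal entry is a sum of at most two terms of magnitude $1/q$ and opposite signs, so its magnitude is at most $1/q$. Bounding a principal submatrix by its absolute row sums gives

$$\|\mathbf y_T\|^2\le(\delta+|T|/q)\,\|\mathbf y\|^2\qquad(\mathbf y\in\mathcal V,\ T\subset L). \tag{14}$$

### B. Vectors Far From Every Row

*Lemma 3:* For every $\varepsilon>0$ there is $\gamma\in(0,1)$, depending only on $\varepsilon$, with the following property. If $q\ge1/\gamma$ and $6\sqrt\delta\le\gamma$, then every unit vector $\mathbf u\in\mathcal V$ at distance more than $\varepsilon$ from all $\pm\mathbf h_a$ satisfies

$$p(\mathbf u)\ge1+\gamma-3\|\mathbf u_J\|^2. \tag{15}$$

*Proof:* Put $\mathbf y=\mathbf u_L$ and $x_j=\sqrt q\,|y_j|$. Let $\tilde{\mathbf y}$ be obtained by rounding each entry of $\mathbf y$ to the nearest of $0,\pm q^{-1/2}$. The expression

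$$\min(x,Kx^2)-x^2-\operatorname{dist}(x,\{0,1\})^2$$

is nonnegative for $0\le x\le1$. For $x>1$, it is at least $-2x^2\min(1,x-1)$.

For $T=\{j:x_j>1+\sqrt\delta\}$, inequality (14) gives $|T|/q\le\sqrt\delta/2$ and hence $\|\mathbf y_T\|^2\le2\sqrt\delta$. Summation over $j$ yields

$$p(\mathbf u)\ge p(\mathbf y)\ge1-\|\mathbf u_J\|^2+\|\mathbf y-\tilde{\mathbf y}\|^2-6\sqrt\delta. \tag{16}$$

This proves (15) when $\|\mathbf u_J\|^2\ge\gamma$.

Suppose that the lemma is false, and take counterexamples with $\gamma\to0$. Then $q\to\infty$, $\delta\to0$, and $\|\mathbf u_J\|\to0$. By (16), $\|\mathbf u-\tilde{\mathbf y}\|\to0$. The columns are indexed by vectors, so we can define

$$B=\{\operatorname{sign}(\tilde y_j)\,j:\ \tilde y_j\ne0\}\subset\mathbb F_q^2.$$

This set has $(1+o(1))q$ points, and no two are opposite.

Write $\nu(\ell)=|B\cap\ell|$ and $\ell_a=\{x:\det(a,x)=1\}$. Then

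$$q\,\mathbf h_a^T\tilde{\mathbf y}=\nu(\ell_a)-\nu(\ell_{-a}). \tag{17}$$

Let $\mathcal L=\{\ell_{\pm a}:a\in S\}$. Since $\sum_{a\in S}(\mathbf h_a^T\mathbf u)^2=1$, equation (17) gives $\sum_{\mathcal L}\nu^2\ge(1-o(1))q^2$. Since $\tilde{\mathbf y}$ is supported in $L$, we also have $\sum_{\mathcal L}\nu\le\delta q|B|=o(q^2)$.

Over all $q^2+q$ lines of the plane,

$$\sum\nu=|B|(q+1),\qquad\sum\nu(\nu-1)=|B|(|B|-1).$$

The lines outside $\mathcal L$ therefore satisfy $\sum\nu=(1+o(1))q^2$ and $\sum\nu(\nu-1)=o(q^2)$. Because $\mathbf 1\{\nu\ge1\}\ge\nu-\nu(\nu-1)$, only $o(q^2)$ lines miss $B$.

By Lemma 2 with $m=o(q)$, one line contains all but $o(q)$ points of $B$. A line through the origin contains at most $(q-1)/2$ of them, so this line is some $\ell_{\pm a}$. Now (17) gives $|\mathbf h_a^T\mathbf u|\to1$, a contradiction. ∎

### C. Decomposition of the Rotated Matrix

Set $\varepsilon=1/(2K)$ and take $\gamma$ from Lemma 3. Set $\sqrt\delta=\gamma/12000$, and assume $q\ge16/\gamma$. Take $\eta$ small enough that $2\beta\le\gamma/4$ and $(1-\eta)(1-2\beta)\ge0.95$.

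Let $\mathbf U=\mathbf{QH}$. Its rows $\mathbf u_a$, $a\in S$, form an orthonormal basis of $\mathcal V$. Call such a row *near* if it is within $\varepsilon$ of some $\pm\mathbf h_i$, and *far* otherwise. For a near row, necessarily $i\in S$, and distinct near rows have distinct $i$. After a signed permutation of the rows in $S$, we may assume that $\|\mathbf u_a-\mathbf h_a\|\le\varepsilon$ for every near row.

Let $n$ be the number of far rows, and put

$$X=\sum_{\text{near}}\|\mathbf u_{aL}-\mathbf h_{aL}\|^2.$$

The matrix $\mathbf R=\mathbf H^T\mathbf U$ is orthogonal. Let $\mathbf O$ be an orthogonal polar factor of $\mathbf R_{JJ}$, and put $\mathbf E=\mathbf U_J-\mathbf H_J\mathbf O$, with rows $\mathbf E_a$. (If $J$ is empty, these terms are absent.) If $\sigma_i$ are the singular values of $\mathbf R_{JJ}$, then

$$\|\mathbf E\|^2=\sum_i(1-\sigma_i)^2+\sum_i(1-\sigma_i^2)\le2\sum_i(1-\sigma_i^2)=2\|\mathbf R_{JL}\|^2.$$

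Now split $\mathbf R_{JL}=\mathbf H_J^T(\mathbf U_L-\mathbf H_L)$ into the contributions of near and far rows. The first has squared Frobenius norm at most $X$. The second has operator norm at most 2 and nuclear norm at most $\sqrt\delta\,n$, so its squared Frobenius norm is at most $2\sqrt\delta\,n$. Hence

$$\|\mathbf E\|^2\le4X+8\sqrt\delta\,n. \tag{18}$$

Each row and column of $\mathbf O$ has at most one entry exceeding $0.8$ in magnitude. Choose a signed permutation matrix $\mathbf P$ whose support contains all such positions and which satisfies $P_{lj}O_{lj}\ge0$ everywhere. Then

$$Y:=\|\mathbf O-\mathbf P\|^2\le2\sum_{P_{lj}=0}O_{lj}^2. \tag{19}$$

Define $\mathbf H'\in[\mathbf H]$ by replacing $\mathbf H_J$ with $\mathbf H_J\mathbf P$. The rows outside $S$ are the same in $\mathbf U$ and $\mathbf H'$, and

$$\|\mathbf U_J-\mathbf H'_J\|^2\le(\sqrt Y+\|\mathbf E\|)^2\le1.02\,Y+51\|\mathbf E\|^2. \tag{20}$$

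Let $\mathbf u_a^\circ$ be the part of $\mathbf u_a$ outside the support of $\mathbf h_a'$. Lemmas 1 and 3 give $F(\mathbf u_a)-F_0\ge f\Delta_a$, where

$$\Delta_a=\begin{cases}0.95\,p(\mathbf u_a^\circ)-\frac12\|\mathbf u_a-\mathbf h'_a\|^2,&a\text{ near}\\[2pt] \gamma/2-3\|\mathbf u_{aJ}\|^2,&a\text{ far.}\end{cases} \tag{21}$$

Individual terms can be negative. We bound their sum, treating the contributions of $L$ and $J$ to $p$ separately.

### D. Contribution of the Light Columns

For a near row, write $\mathbf u_{aL}=\alpha\mathbf h_{aL}+\mathbf z_a$ with $\mathbf z_a\perp\mathbf h_{aL}$. Then $\alpha>0$, $\mathbf z_a\in\mathcal V$, and $\|\mathbf z_a\|\le\varepsilon$. Since $\mathbf u_a$ and $\mathbf h_a$ are unit vectors,

$$(\alpha^2-1)\|\mathbf h_{aL}\|^2=\|\mathbf h_{aJ}\|^2-\|\mathbf u_{aJ}\|^2-\|\mathbf z_a\|^2.$$

The norms $\|\mathbf h_{aJ}\|$ and $\|\mathbf u_{aJ}\|$ differ by at most $\|\mathbf E_a\|$, and their sum is at most $3\varepsilon$. Using $|\alpha-1|\le|\alpha^2-1|$ and $\|\mathbf h_{aL}\|^2\ge1/2$, we obtain

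$$(\alpha-1)^2\|\mathbf h_{aL}\|^2\le20\varepsilon^2(\|\mathbf E_a\|^2+\|\mathbf z_a\|^2).$$

Summation and (18) give $\sum_{\text{near}}\|\mathbf z_a\|^2\ge X/2-\sqrt\delta\,n$.

Next, $\mathbf z_a$ is a combination of the rows in $S\setminus\{a\}$, with coefficient vector of norm $\|\mathbf z_a\|$. Restrict those rows to the support of $\mathbf h_{aL}$. The resulting matrix has at most two nonzero entries per row and $\delta q$ per column, so its squared operator norm is at most $2\delta$. Thus at most a fraction $2\delta$ of $\|\mathbf z_a\|^2$ lies on that support.

At most $K^2\varepsilon^2q=q/4$ entries of $\mathbf z_a$ exceed $1/(K\sqrt q)$ in magnitude. By (14), they carry at most a fraction $\delta+1/4$ of $\|\mathbf z_a\|^2$.

The remaining entries carry at least half of $\|\mathbf z_a\|^2$. They are entries of $\mathbf u_a^\circ$, and they lie in the quadratic range of $p$. Consequently,

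$$\sum_{\text{near}}p(\mathbf u^\circ_{aL})\ge\frac K4X-\frac K2\sqrt\delta\,n. \tag{22}$$

### E. Contribution of the Heavy Columns

For $|o|\le0.8$ and real $x$, let $\bar x$ be $x$ clipped to $[-0.8,0.8]$. Then

$$\min(|x|,Kx^2)\ge1.25\,\bar x^2\ge1.2\,o^2-30(x-o)^2. \tag{23}$$

For each $l\in J$, at least $q-2|J|\ge(1-\delta/2)q$ rows of $\mathbf H$ meet $J$ only in column $l$. For such a row $a$ and $j\in J$,

$$\sqrt q\,U_{aj}=\pm O_{lj}+\sqrt q\,E_{aj}.$$

Whenever $P_{lj}=0$, we have $H'_{aj}=0$ and $|O_{lj}|\le0.8$. By (23),

$$p(\mathbf u^\circ_{aJ})\ge\frac{1.2}q\sum_{j:P_{lj}=0}O_{lj}^2-30\|\mathbf E_a\|^2.$$

Sum over these rows, omitting the far ones. Each omission costs at most $1.2/q$. By (19),

$$\sum_{\text{near}}p(\mathbf u^\circ_{aJ})\ge0.59\,Y-2n/q-30\|\mathbf E\|^2. \tag{24}$$

### F. Summation

The far rows satisfy $\sum_{\text{far}}\|\mathbf u_{aJ}\|^2\le\delta n/2+2\|\mathbf E\|^2$. Insert this bound, (20), (22), and (24) into (21), and then use (18):

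$$\begin{aligned}\sum_{a\in S}\Delta_a&\ge474X+0.05\,Y-60\|\mathbf E\|^2+\big(\gamma/2-952\sqrt\delta-2/q\big)n\\&\ge234X+0.05\,Y+\gamma n/4.\end{aligned}$$

On the other hand, (18) and (20) give $\|\mathbf U-\mathbf H'\|^2\le205X+1.02\,Y+5n$. Therefore

$$\sum_{a\in S}\Delta_a\ge\frac\gamma{25}\|\mathbf U-\mathbf H'\|^2. \tag{25}$$

For near rows, $|\Delta_a|\le K\|\mathbf u_a-\mathbf h'_a\|^2$. For far rows, $|\Delta_a|\le3$ and $\|\mathbf u_a-\mathbf h'_a\|\ge\varepsilon-\sqrt\delta\ge\varepsilon/2$. Hence $\sum\Delta_a^2\le C\|\mathbf U-\mathbf H'\|^2$ with an absolute constant $C$.

By (4), $0\le G_0-F(\mathbf u_a)\le G_0-F_0-f\Delta_a$. For small $f$, we also have $G_0-F_0\ge1/4$. Squaring, summing, and using (25) gives

$$c(\mathbf U)-c(\mathbf H)\le-f\,(\gamma/50-Cf)\,\|\mathbf U-\mathbf H'\|^2.$$

Since $f=\sqrt{2q\theta/\pi}$, this proves (7) for a sufficiently small absolute constant $c_0\le\delta^2/8$. The last assertion of the proposition follows from Proposition 1 and (4). ∎

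## Appendix D: Proof of Proposition 3

Put $D(\mathbf W)=c(\mathbf H)-c(\mathbf W)$. By Proposition 1 and Taylor expansion, there is $\rho\in(0,\zeta]$ such that the following hold on the $\rho$-neighborhood $\mathcal N$ of $[\mathbf H]$:

1. $D$ is at least a positive multiple of the squared distance to $[\mathbf H]$.
2. $\Phi$ multiplies this distance by at most $1-c_0/2$.
3. $D(\Phi(\mathbf W))\le(1-c_0)D(\mathbf W)$.

The third property uses the fact that the Hessian of $D$ commutes with $\mathcal M$.

Almost surely, the sample mean and covariance tend to $\mathbf 0$ and $\mathbf I$. By the uniform strong law of large numbers, the sample criterion $\hat c$ tends to $c$ uniformly on the orthogonal group. Likewise, the sample iteration $\hat\Phi$ tends to $\Phi$ uniformly on $\mathcal N$.

For a small fixed $b>0$, define

$$\mathcal K=\{\mathbf W\in\mathcal N:\ \hat c(\mathbf W)\ge c(\mathbf H)-b\}.$$

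For large $N$, this set contains the fixed neighborhood $\{\mathbf W\in\mathcal N:D(\mathbf W)<b/2\}$. Properties 2 and 3 show that $\hat\Phi$ maps $\mathcal K$ into itself for large $N$.

Suppose that a check moves $\mathbf W\in\mathcal K$ to $\mathbf{QW}$. By property 1, $\mathbf W$ is within $O(b^{1/2})$ of some $\mathbf H'\in[\mathbf H]$. Since $\hat c(\mathbf{QW})\ge\hat c(\mathbf W)$ and $c$ is Lipschitz, $c(\mathbf{QH}')\ge c(\mathbf H)-O(b^{1/2})$.

By symmetry, (7) also holds at $\mathbf H'$. Thus $\mathbf{QH}'$, and with it $\mathbf{QW}$, is within $O(b^{1/4})$ of $[\mathbf H]$. The implied constants do not depend on $N$ or $\mathbf Q$. For small $b$, it follows that $\mathbf{QW}\in\mathcal N$, and hence $\mathbf{QW}\in\mathcal K$. Both kinds of step therefore preserve $\mathcal K$. ∎

## Appendix E: Proof of Proposition 4

The matrix $\mathbf H_7$ satisfies the assumptions of parts A and B of Appendix A with $k=4$. Here $\eta\le0.012$ and $f<0.088$, so (9) gives $\lambda<1.1$.

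The zeros of $\mathbf H_7$ form the incidence pattern of the Fano plane. The vertices of $\Gamma$ are its 28 nonincident point–line pairs. Two pairs are adjacent when their points and lines together cover the plane. This is the Coxeter graph, whose distinct eigenvalues are $3,\ 2,\ \sqrt2-1,\ -1,\ -1-\sqrt2$ [17, Sec. 12.3]. By (10), $\lambda_{\max}(\mathcal M)<1.1\cdot7/8<1$, so $\mathbf H_7$ is attracting.

Up to a signed permutation, an orthogonal transformation of two rows is a rotation by an angle $|\alpha|\le\pi/4$. Put $x=\sin^2\alpha\le1/2$. Each new row $\mathbf u$ and its predecessor $\mathbf h$ satisfy

$$\tfrac12\|\mathbf u-\mathbf h\|^2=1-\cos\alpha\le0.586\,x.$$

The vector $\mathbf u^\circ$ has two entries of magnitude $\sqrt x/2$. Concavity of $\varphi$, together with $\varphi(0)=0$ and $\varphi(v)\ge\sqrt{2v/\pi}-\log2$, gives

$$\begin{aligned}F(\mathbf u^\circ)&\ge2\theta(1-\theta)\,\varphi(x/\eta)\ge\eta(1-\theta)\,x\,\varphi\big(1/(2\eta)\big)\\&\ge(1-\theta)\Big(2^{-1/2}-\sqrt{\pi\eta/2}\,\log2\Big)fx.\end{aligned}$$

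For $\theta\le0.003$, this implies $(1-\eta)F(\mathbf u^\circ)\ge0.6fx$. By (11), both new rows satisfy $F(\mathbf u)\ge F_0+0.014fx$. In view of (4), the criterion strictly decreases unless $\alpha=0$. ∎
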